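\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\feas}{\mathcal{L}^{-1}(y)}
\newcommand{\mean}{\mathfrak{m}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[The Log-Det Rank]{The Log-Det Rank of Affine Rank Minimization and Matrix Completion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

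\begin{document}

\begin{abstract}
The log-det approach to affine rank minimization (ARM) minimizes $\log\det(XX^T+\gamma I)$ over an affine set and lets $\gamma$ tend to zero. Limits of minimizers are known to have minimal rank, provided they exist. We ask which number this process determines without that proviso. We show that the squared reweighted norm of the minimizers, on which iteratively reweighted least squares is based, always converges to a rational number $\rho$, which we call the log-det rank. It is a minimum of normalized ranks of block Hankel matrices and, dually, the largest mean size of the minors in a polynomial certificate. Every rational number $\rho\geq1$ occurs, and all minimizers diverge if $\rho$ is below the minimal rank. For matrix completion, we find a sharp threshold. If $\rho\leq2$, then $\rho$ is the minimal rank. For each $\varepsilon>0$ however, there are partial matrices with entries $0$ and $1$ for which $\rho<2+\varepsilon$, while the minimal rank is arbitrarily large. The proof of the latter rests on recurrence for a solvable group that acts on vectors of power series.
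\end{abstract}
\maketitle

\section{Introduction}
For a linear operator $\cL:\R^{n\times m}\to\R^\ell$ and measurements $y\in\mathrm{image}(\cL)$, the affine rank minimization (ARM) problem asks for a matrix that attains
\begin{align*}
 r:=\min_{X\in\feas}\rank(X).
\end{align*}
If $\cL$ is a sampling operator, that is, if it prescribes some of the entries of $X$, one speaks of matrix completion. Throughout, we assume $y\neq0$ and, without loss of generality, $n\leq m$. We make no assumptions on genericity or recoverability.

\subsection{Asymptotic minimization}
A widely used substitute for the rank is
\begin{align*}
 f_\gamma(X):=\log\det(XX^T+\gamma I)=\sum_{i=1}^n\log(\sigma_i(X)^2+\gamma),\quad\gamma>0,
\end{align*}
where $\sigma_1(X)\geq\ldots\geq\sigma_n(X)$ are the singular values. By $X_\gamma$, we always denote an arbitrary global minimizer of the coercive function $f_\gamma$ on $\feas$. Kr\"amer \cite{Kr21} introduced the set $\mathcal X^\ast$ of all limits of such minimizers for $\gamma\searrow0$ and proved that its elements have rank $r$ \cite[Theorem 2.4]{Kr21}. The associated iteratively reweighted least squares method (IRLS-$0$) uses the weight $W_{\gamma,X}:=(XX^T+\gamma I)^{-1}$. It is motivated by the expectation that
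\begin{align}\label{rew}
 \|W_{\gamma,X_\gamma}^{1/2}X_\gamma\|_F^2=\sum_{i=1}^n\frac{\sigma_i(X_\gamma)^2}{\sigma_i(X_\gamma)^2+\gamma}
\end{align}
tends to the rank of the limit, cf.\ \cite[(1.7)]{Kr21}. Both statements presuppose that there is a limit.

For a fixed matrix $X$, the rank is the exponent with which
\begin{align*}
 D_\gamma(X):=\det(I+\gamma^{-1}XX^T)=\gamma^{-n}\exp f_\gamma(X)
\end{align*}
grows in $1/\gamma$. The log-det approach however minimizes first and takes the limit afterwards. Our question is which number results from this order.

\begin{definition}\label{def}
Let $\phi(\gamma):=\min_{X\in\feas}D_\gamma(X)$. The log-det rank of the ARM problem is
\begin{align*}
 \rho:=\lim_{\gamma\searrow0}\frac{\log\phi(\gamma)}{\log(1/\gamma)}.
\end{align*}
\end{definition}
We will see that this limit always exists, and that it is also the limit of \eqref{rew}.

\subsection{Surrogates and lower bounds for the minimal rank}\label{sec:earlier}
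The log-det heuristic for matrices goes back to \cite{FHB03}, and the family $f_\gamma$ together with IRLS-$0$ to \cite{MF12}. Later guarantees mostly concern the recovery of a given low rank matrix, under null space conditions \cite{Fo18} or locally for random samples \cite{KV21}. The assumption of convergent minimizers is retained in the tensor version \cite{Kr21b} of the above theorem. For a different surrogate, \cite{Zh12} obtains the minimal rank by means of bounded feasible sets or an additional norm penalty.

A separate line of work bounds the minimal rank of a partial matrix $\mathcal A$ from below. The triangular minimal rank $\mathrm{tmr}(\mathcal A)$ is the largest minimal rank of a subpattern that can be permuted to block triangular form \cite{CJRW89}. It equals $r$ for banded patterns \cite{Wo93}. Grossmann and Woerdeman \cite{GW21} introduced the fractional minimal rank $\mathrm{fmr}(\mathcal A)$, which is the infimum over $q\in\N$ of the minimal rank of $\mathcal A\otimes I_q$ divided by $q$. They showed that $\mathrm{tmr}(\mathcal A)\leq\mathrm{fmr}(\mathcal A)\leq r$ \cite[Theorem 2.6]{GW21}. Shitov \cite{Sh24} proved that $r$ is not bounded in terms of triangular ranks. The log-det rank turns out to dominate both $\mathrm{fmr}(\mathcal A)$ and the border rank defined below, so that our separation of $\rho$ from $r$ applies to all of these bounds at once.

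\subsection{Contributions and organization of this paper}
Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:structure}, we determine $\rho$ for every ARM problem. It is a minimum of normalized ranks of block Hankel matrices (Theorem~\ref{hankel}) and a maximum over polynomial certificates (Theorem~\ref{dual}). It is the limit of \eqref{rew}, and $\rho<r$ forces all minimizers to diverge (Theorem~\ref{minimizers}).
\item In Section~\ref{sec:range}, we compare $\rho$ to the border rank and the fractional minimal rank. We show that every rational number $\rho>1$ occurs together with arbitrarily large $r$ (Theorem~\ref{toeplitz}).
\item In Section~\ref{sec:completion}, we prove our main result on matrix completion, Theorem~\ref{completion}. There, $\rho\leq2$ implies $\rho=r$, whereas $\rho<2+\varepsilon$ does not imply any bound on $r$. Example~\ref{ex45} is an explicit $4\times5$ problem with $\rho=5/2$.
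\end{itemize}

\subsection{Degenerate ARM problems}
We call
\begin{align*}
 \underline r:=\max\{k\mid\inf_{X\in\feas}\sigma_k(X)>0\}
\end{align*}
the border rank. The problems with $\underline r<r$ are the degenerate ones in the sense of \cite[Proposition 1.3]{Kr21}. These also exist for sampling operators, a known case being $\left(\begin{smallmatrix}1&x\\0&1\end{smallmatrix}\right)$, $x\in\R$ (cf.\ \cite{GG11}). There, degeneracy is harmless, since the growth of $\sigma_1$ makes up for the decay of $\sigma_2$. This need not be so.

\begin{example}\label{ex23}
Let $\feas$ consist of the Hankel matrices
\begin{align*}
 X=\begin{pmatrix}a&1&b\\1&b&0\end{pmatrix},\quad a,b\in\R.
\end{align*}
The maximal minors $ab-1$, $-b$ and $-b^2$ have no common zero, so $r=2$. We have
\begin{align*}
 \det(XX^T+\gamma I)=(ab-1)^2+b^2+b^4+\gamma(a^2+2b^2+2)+\gamma^2.
\end{align*}
The optimal $a=b/(b^2+\gamma)$ turns $(ab-1)^2+\gamma a^2$ into $\gamma/(b^2+\gamma)$. The minimum is therefore $(2+o(1))\sqrt\gamma$, attained with $|b|\sim\gamma^{1/4}$ and $|a|\sim\gamma^{-1/4}$. Hence $\rho=3/2$.
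\end{example}

\section{Underlying structure of the log-det rank}\label{sec:structure}
Let $\mathrm{det}_k^2(X)$ be the sum of the squares of all minors of size $k$, with $\mathrm{det}_0^2:=1$. It is the $k$-th elementary symmetric function of the squared singular values. We use the determinant expansion \cite[Section 2.1]{Kr21}
\begin{align}\label{expansion}
 D_\gamma(X)=\sum_{k=0}^n\gamma^{-k}\,\mathrm{det}_k^2(X)
\end{align}
as well as the evident bounds
\begin{align}\label{maxbound}
 \prod_{i=1}^n\max\Big(1,\frac{\sigma_i(X)^2}{\gamma}\Big)\leq D_\gamma(X)\leq2^n\prod_{i=1}^n\max\Big(1,\frac{\sigma_i(X)^2}{\gamma}\Big).
\end{align}
We further need two standard facts on semialgebraic sets (see \cite[Chapter 2]{BCR98} and \cite[Appendix A.2]{Ho83}). All Laurent series have only finitely many negative powers.
\begin{enumerate}[label=(S\arabic*)]
\item If a semialgebraic subset of $(0,1)\times\R^{n\times m}$ has a nonempty fiber over each $\gamma$, then there are $q\in\N$ and a convergent Laurent series $X(s)$ that lies in the fiber over $\gamma=s^{2q}$ for all small $s>0$.
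\item A continuous, semialgebraic function on a closed, semialgebraic set grows at most polynomially.
\end{enumerate}
As $y\neq0$, the value $\sigma_1$ is bounded away from zero on $\feas$. Thus, (S2) applied to $1/\sigma_r$ yields $c>0$ and $N\in\N$ with
\begin{align}\label{loj}
 \sigma_r(X)\geq c\,\sigma_1(X)^{-N},\quad X\in\feas.
\end{align}

\subsection{Minimizing curves and Hankel matrices}
For a matrix valued Laurent series $M(s)=\sum_{j\in\mathbb Z}M_js^{-j}$, let $\delta(M)$ be the largest pole order at $s=0$ among its minors of all sizes, or zero if there is no pole. This is the local McMillan degree, and the following lemma is classical in realization theory.

\begin{lemma}[cf.\ \cite{Ka80}]\label{mcmillan}
The number $\delta(M)$ is the rank of the block Hankel matrix
\begin{align*}
 H(M):=\begin{pmatrix}M_1&M_2&\cdots\\M_2&M_3&\cdots\\\vdots&\vdots&\end{pmatrix}.
\end{align*}
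\end{lemma}
\begin{proof}
See Appendix~\ref{sec:remaining}.
\end{proof}

\begin{theorem}\label{hankel}
The log-det rank exists, lies in $\Q\cap[1,r]$, and $\phi(\gamma)=(c+o(1))\gamma^{-\rho}$ holds for some $c>0$. Moreover,
\begin{align}\label{formula}
 \rho=\min\ \frac1q\,\rank H(M),
\end{align}
where the minimum ranges over all $q\in\N$ and all finitely supported sequences $\{M_j\}_{j\geq1}\subset\R^{n\times m}$ with
\begin{align}\label{admissible}
 \cL(M_q)=y,\qquad\cL(M_j)=0,\quad j\neq q.
\end{align}
\end{theorem}
If only $q=1$ is admitted, the minimum in \eqref{formula} is $r$, since $M_1$ is a submatrix of $H(M)$. Any loss is thus due to fractional powers of $\sqrt\gamma$.
\begin{proof}
A convergent Laurent series $M(s)$ fulfills \eqref{admissible}, for $j\in\mathbb Z$, if and only if $X(s):=s^qM(s)\in\feas$ for all small $s>0$. For $\gamma=s^{2q}$, the expansion \eqref{expansion} gives
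\begin{align*}
 D_\gamma(X(s))=\sum_{k=0}^n\mathrm{det}_k^2(M(s))=(c_M+o(1))\,s^{-2\delta(M)}=(c_M+o(1))\,\gamma^{-\delta(M)/q}.
\end{align*}
Here $c_M>0$, as the leading terms of squares cannot cancel. By (S1), one such curve consists of global minimizers. This proves the asymptotics of $\phi$, with $\rho=\delta(M)/q$ for that curve and $\rho\leq\delta(M)/q$ for all others. Omitting the terms with $j\leq0$ affects neither \eqref{admissible} nor $H(M)$, so Lemma~\ref{mcmillan} provides \eqref{formula}. Lastly, $\rho\leq r$ follows by inserting a fixed matrix of rank $r$, and $\rho\geq1$ by $D_\gamma(X)\geq\sigma_1(X)^2/\gamma$.
\end{proof}
A quotient of orders of vanishing similarly defines the $G$-stable rank of a tensor \cite{De22}.

\subsection{Volumes and certificates}
Formula \eqref{formula} serves to bound $\rho$ from above. For lower bounds, we use the singular value function known from dimension theory \cite{Fa88},
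\begin{align*}
 \omega_\theta(X):=\sigma_1(X)\cdots\sigma_{k-1}(X)\,\sigma_k(X)^{\theta-k+1},\quad k=\lceil\theta\rceil,\quad\theta\in[1,n].
\end{align*}
Further, we say that a polynomial in the entries of $X$ has \emph{mean size at least $\theta$} if it is a linear combination of nonempty products of minors of $X$, such that within each product, the arithmetic mean of the sizes of the minors is at least $\theta$.

\begin{theorem}\label{dual}
For $\theta\in[1,n]$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\theta\leq\rho$.
\item $\inf_{X\in\feas}\omega_\theta(X)>0$.
\item There is a polynomial $P$ of mean size at least $\theta$ with $P\geq1$ on $\feas$.
\end{enumerate}
In particular, $\rho=r$ if and only if $\mathrm{det}_r^2$ is bounded away from zero on $\feas$.
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$: By Theorem~\ref{hankel} and $\phi\geq1$, there is $c>0$ with $\gamma^\theta D_\gamma(X)\geq c$ for all $\gamma\in(0,1]$ and $X\in\feas$. Since $k=\lceil\theta\rceil\leq r$, we have $\sigma_k(X)>0$. If $\sigma_k(X)>1$, then $\omega_\theta(X)>1$. Otherwise, we choose $\gamma=\sigma_k(X)^2$, and \eqref{maxbound} yields $c\leq2^n\omega_\theta(X)^2$.

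$(ii)\Rightarrow(i)$: By \eqref{maxbound}, $\omega_\theta(X)^2\leq\gamma^\theta D_\gamma(X)$ holds for all $\gamma>0$.

$(i)\Rightarrow(iii)$: We may assume $\theta=\rho$. For $k=\lceil\rho\rceil$, we write $\rho=\frac{\alpha(k-1)+\beta k}{\alpha+\beta}$ with $\alpha\in\N_0$ and $\beta\in\N$. Then $(\mathrm{det}_{k-1}^2)^\alpha(\mathrm{det}_k^2)^\beta$ has mean size at least $\rho$ and is not smaller than $\omega_\rho^{2(\alpha+\beta)}$. By $(ii)$, a multiple of it is as required.

$(iii)\Rightarrow(i)$: By \eqref{expansion}, a squared minor of size $k$ of $X_\gamma$ is at most $\gamma^k\phi(\gamma)$. For $\gamma\leq1$, the square of a product of $N$ minors whose sizes have mean at least $\theta$ is hence at most $(\gamma^\theta\phi(\gamma))^N$. So $\theta>\rho$ would imply $P(X_\gamma)\to0$.

The last assertion follows from $\omega_r^2\leq\mathrm{det}_r^2\leq\binom nr\omega_r^2$.
\end{proof}

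\begin{remark}
If in $(iii)$, the mean of the sizes in each product is replaced by their maximum, then the largest possible $\theta$ is $r$. Indeed, $C(1+\|X\|_F^2)^N\mathrm{det}_r^2(X)\geq1$ on $\feas$ for suitable $C$ and $N$ by (S2), while all larger minors vanish at a solution. The step from $r$ to $\rho$ thus consists in replacing the largest by the mean size.

For complex ARM problems, with $XX^\ast$ in place of $XX^T$, the equivalence holds by the same arguments with the identity $P=1$ in $(iii)$. To obtain it, let $g(X)$ list all products of $\alpha$ minors of size $k-1$ and $\beta$ minors of size $k$. The set $g(\feas)$ is constructible and bounded away from $0$, so its Zariski closure does not contain $0$. There is hence a polynomial $F$ with $F(0)=1$ that vanishes on it, and we can take $P=1-F\circ g$.
\end{remark}

\subsection{Behavior of (global) minimizers}
The log-det rank can be read off from any family of minimizers.

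\begin{theorem}\label{minimizers}
For every choice of global minimizers $X_\gamma$, the following holds as $\gamma\searrow0$.
\begin{enumerate}[label=(\roman*)]
\item $\|W_{\gamma,X_\gamma}^{1/2}X_\gamma\|_F^2\to\rho$.
\item $\sigma_k(X_\gamma)^2\in\cO(\gamma)$ for all $k>\rho$.
\item If $\rho<r$, then there is $\eta>0$ with $\|X_\gamma\|_F\geq\gamma^{-\eta}$ for all small $\gamma$. In particular, $\mathcal X^\ast=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$: Let $g(\tau):=\sum_{i=1}^n\log(1+e^\tau\sigma_i(X_\gamma)^2/\gamma)=\log D_{e^{-\tau}\gamma}(X_\gamma)$. Then $g'(0)$ is the value \eqref{rew} and $g''\leq n/4$. For each fixed $\tau\in\R$, it follows that
\begin{align*}
 \tau g'(0)+\frac{n\tau^2}{8}\geq g(\tau)-g(0)\geq\log\frac{\phi(e^{-\tau}\gamma)}{\phi(\gamma)}\underset{\gamma\searrow0}{\longrightarrow}\rho\tau.
\end{align*}
Dividing by $\tau$ and letting $\tau\to0$ from both sides shows $g'(0)\to\rho$.

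$(ii)$: The sum in \eqref{rew} is at least $k$ times its $k$-th term. By $(i)$, that term thus stays bounded away from $1$.

$(iii)$: We have $\sigma_r(X_\gamma)^{2r}\leq\mathrm{det}_r^2(X_\gamma)\leq\gamma^r\phi(\gamma)\in\cO(\gamma^{r-\rho})$, and \eqref{loj} applies.
\end{proof}

\begin{remark}
The relaxed objective $\|\cL(X)-y\|^2+c_\cL\gamma\log D_\gamma(X)$ from \cite[Section 4.1]{Kr21} leads to the same number, in that its minimum is $(\rho+o(1))\,c_\cL\gamma\log(1/\gamma)$. The upper bound follows by inserting $X_\gamma$. It implies that a relaxed minimizer has distance $\cO(\sqrt{\gamma\log(1/\gamma)})$ to $\feas$. Projecting it to that set moves each singular value by no more than this distance, and so increases $\log D_\gamma$ only by $\cO(\log\log(1/\gamma))$. This gives the lower bound.
\end{remark}

\section{Range of the log-det rank}\label{sec:range}
We first locate $\rho$ among the bounds mentioned in the introduction, and then determine the values that it can take.

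\subsection{Border rank and fractional minimal rank}

\begin{proposition}\label{lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Either $\underline r=\rho=r$, or $\underline r<\rho\leq r$.
\item For the completion of a partial matrix $\mathcal A$, we have $\mathrm{fmr}(\mathcal A)\leq\rho$. In particular, $\rho=r$ holds for all data on block triangular and on banded patterns.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$: Theorem~\ref{dual} for $\theta=\underline r$ shows $\underline r\leq\rho$. If $\underline r<r$, then $\sigma_1\sigma_{\underline r+1}^{1/N}$ is bounded away from zero by \eqref{loj}. So is hence $\omega_{\underline r+1/N}$.

$(ii)$: Let $q$ and $M$ attain \eqref{formula}. The matrix $(M_{q+i-j})_{i,j=1}^q$ is a submatrix of $H(M)$ with reversed block columns. Its diagonal blocks lie in $\feas$ and all others in $\mathrm{kernel}(\cL)$. Up to permutations, it is therefore a completion of $\mathcal A\otimes I_q$, and its rank is at most $q\rho$. For the stated patterns, $r=\mathrm{tmr}(\mathcal A)\leq\mathrm{fmr}(\mathcal A)$ by the results quoted in Section~\ref{sec:earlier}.
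\end{proof}

\subsection{Toeplitz problems}
For general operators, no value $\rho>1$ implies a bound on $r$.

\begin{theorem}\label{toeplitz}
Let $1\leq q\leq d$, let $J\in\R^{d\times d}$ be the nilpotent, upper triangular Jordan block, and let
\begin{align*}
 \feas=\Big\{\sum_{j=1}^dx_jJ^{j-1}\ \Big|\ x\in\R^d,\ x_q=1\Big\}.
\end{align*}
Then $r=d-q+1$ and $\rho=d/q$. Thus, the possible log-det ranks are exactly the rational numbers $\rho\geq1$, and each $\rho>1$ occurs together with arbitrarily large $r$.
\end{theorem}
\begin{proof}
If $x_j$ is the first nonzero coefficient, then the rank is $d-j+1$, which provides $r$. The sequence $M_j=J^{j-1}$ fulfills \eqref{admissible}. Its Hankel matrix has the blocks $J^{i-1}J^{j-1}$ and hence rank $d$, so $\rho\leq d/q$.

Conversely, let $q'$ and $M$ attain \eqref{formula}. Then $M(s)=\sum_jx_j(s)J^{j-1}$ with $x_q(s)=s^{-q'}$. Let $c_j$ be the pole order of $x_j(s)$, with $c_j=-\infty$ if $x_j=0$. Let $\lambda:=\max_jc_j/j\geq q'/q$, and let $j$ be the smallest index that attains this maximum.

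The upper right square submatrix of size $d-j+1$ has the entry $x_{j+l-k}$ in position $(k,l)$, where $x_i:=0$ for $i<1$. In each term of its determinant, the indices add up to $j(d-j+1)$. The diagonal term has the pole order $\lambda j(d-j+1)$. Every other term contains an index below $j$ and thus has a strictly smaller one. Therefore
\begin{align*}
 q'\rho=\delta(M)\geq\lambda j(d-j+1)\geq\lambda d\geq q'd/q.
\end{align*}
The last assertion follows by multiplying $d$ and $q$ with a common factor.
\end{proof}

\begin{remark}
Uniqueness of the solution does not prevent divergence. For $d=5$ and $q=4$, consider the affine set of all $\diag(X,X,x_5)$ with $X$ as in Theorem~\ref{toeplitz}. Its minimal rank $4$ is attained only for $X=J^3$. The sequence used above leads to a Hankel matrix of rank $5+5+5$, so $\rho\leq15/4$. The assumption of convergence in \cite[Theorem 2.4]{Kr21} is hence also needed for its statement on unique solutions.
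\end{remark}

\section{Matrix completion}\label{sec:completion}
The previous examples rely on equations between different entries, which a sampling operator cannot impose. This does restrict the log-det rank, but only up to the value $2$.

\begin{theorem}\label{completion}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If a matrix completion problem has $\rho\leq2$, then $\rho=r$.
\item For all $\varepsilon>0$ and $r_0\in\N$, there is a matrix completion problem with prescribed entries in $\{0,1\}$ such that $\rho<2+\varepsilon$ and $r\geq r_0$.
\end{enumerate}
\end{theorem}
For $\varepsilon\leq1$, all log-det minimizers in $(ii)$ have distance $\cO(\sqrt\gamma)$ to a matrix of rank $2$ (Theorem~\ref{minimizers}), although no completion has a rank below $r_0$. By Proposition~\ref{lower}, the same partial matrices have $\underline r\leq2$, $\mathrm{tmr}\leq2$ and $\mathrm{fmr}<2+\varepsilon$. We prove the two parts in Sections~\ref{sec:small} and \ref{sec:gap}. As the proof of $(ii)$ is not constructive, we begin with a small instance.

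\begin{example}\label{ex45}
We consider the partial matrix $X$, together with the Schur complement $S$ of its first entry,
\begin{align*}
 X=\begin{pmatrix}1&a&1&1&0\\1&0&b&1&1\\c&-1&1&0&e\\1&1&0&d&f\end{pmatrix},\quad
 S=\begin{pmatrix}-a&b-1&0&1\\-1-ac&1-c&-c&e\\1-a&-1&d-1&f\end{pmatrix}.
\end{align*}
Each minor of size $k$ of $S$ is a minor of size $k+1$ of $X$. So $e$ is a minor of size $2$, while
\begin{align*}
 \mu_1=ac,\quad\mu_2=1+ac-ae,\quad\mu_3=c,\quad\mu_4=a+c
\end{align*}
are minors of size $3$. The identity $1=\mu_2-\mu_1+e\mu_4-e\mu_3$ shows $r\geq3$ and, by Theorem~\ref{dual}, $\rho\geq5/2$. Now let
\begin{align*}
 a=s,\quad b=\frac1{1-s},\quad c=-s,\quad d=\frac1{1+s},\quad e=\frac{1-s^2}s,\quad f=\frac{s-1}s.
\end{align*}
If the zero in $S$ is changed to $s^2/(1-s^2)$, all of its columns become parallel. Thus $\rank(X)=3$ and $\sigma_3(X)\in\cO(s^2)$. Only the last column is unbounded, so $\sigma_1(X)\in\cO(1/s)$ and $\sigma_2(X)\in\cO(1)$. For $\gamma=s^4$, we obtain $D_\gamma(X)\in\cO(s^{-10})$. Hence $\rho=5/2$, $r=3$ and $\mathcal X^\ast=\emptyset$.
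\end{example}

\subsection{Exactness up to the value two}\label{sec:small}
The first part rests on the familiar description of rank one completions through the bipartite graph of the nonzero prescribed entries (cf.\ \cite{CJRW89}).

\begin{proof}[Proof of Theorem~\ref{completion}, part $(i)$]
We abbreviate $\sigma_i=\sigma_i(X_\gamma)$, with $\sigma_i=0$ for $i>n$. By \eqref{expansion} and Theorem~\ref{minimizers},
\begin{align}\label{twobound}
 \sigma_1^2\sigma_2^2\in\cO(\gamma^{2-\rho}),\qquad\sigma_3\to0.
\end{align}
If $\sigma_2$ stays bounded away from zero along some sequence $\gamma\searrow0$, then $\rho=2$ and $X_\gamma$ is bounded along that sequence. Any accumulation point has rank $2$, so $r=\rho$.

Let therefore $\sigma_2\to0$, and let $uv^T$ be a best rank one approximation of $X_\gamma$. Then $|u_iv_j|\leq\sigma_1$ and $|u_iv_j-(X_\gamma)_{ij}|\leq\sigma_2$. Rows and columns without a nonzero prescribed entry can be completed by zeros, and we disregard them. The others are the vertices of a bipartite graph whose edges are the nonzero prescribed entries.

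In each connected component $C$, we fix one row $i_C$ and set $\lambda_C:=u_{i_C}$, which is nonzero for small $\gamma$. Following a spanning tree, we find that
\begin{align*}
 u_i/\lambda_C\to\bar u_i\neq0,\qquad v_j\lambda_C\to\bar v_j\neq0,
\end{align*}
for all rows $i$ and columns $j$ in $C$. Hence $\bar u\bar v^T$ matches all prescribed entries whose row and column lie in the same component. All other prescribed entries are zeros.

We write $C\to C'$ if a zero is prescribed in a row of $C$ and a column of $C'$. In that case, $\lambda_C/\lambda_{C'}\in\cO(\sigma_2)$. On the other hand, $\lambda_{C'}/\lambda_C\in\cO(\sigma_1)$ holds for any two components. If there is a walk along $k$ arrows, it follows that $\sigma_1\sigma_2^k$ is bounded away from zero.

If there is no arrow, then $\bar u\bar v^T$ is a completion and $r=\rho=1$. Otherwise, \eqref{twobound} implies that $\rho=2$ and, as $\sigma_2\to0$, that there is no walk along two arrows. We split the components into those with and those without an outgoing arrow. Every arrow then leads from the first class to the second. Setting all entries of $\bar u\bar v^T$ between the two classes to zero gives a completion of rank $2$.
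\end{proof}

\subsection{Invariant random patterns}\label{sec:patterns}
For part $(ii)$, we index rows and columns by vectors $u$ and $v$ of length two over Laurent series in $s$. We prescribe a one wherever $uv$ agrees with $1$ up to a very high order $q$, and a zero wherever $uv=0$. Evaluation at small $s$ then gives very accurate approximations of rank $2$. We will show that a completion of bounded rank must, at almost all positions, also contain a one if $uv$ agrees with $1$ only up to an order that does not depend on $q$. These additional ones are not compatible with a small rank.

A \emph{pattern} is a map $\chi$ from pairs of row and column indices to $\{0,1\}$. A \emph{triangle of size $K$} consists of rows $u^1,\ldots,u^K$ and columns $v^1,\ldots,v^K$ with
\begin{align*}
 \chi(u^k,v^k)=1,\qquad\chi(u^k,v^l)=0\quad\text{for }k<l.
\end{align*}
If the pattern of the nonzero entries of a matrix has such a triangle, then its rank is at least $K$.

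Let $R:=\Q[[s]]$. On pairs of a row vector $u$ and a column vector $v$ of length two over $\Q((s))$, we consider the maps
\begin{align*}
 h(u,v):=(uh^{-1},hv),\qquad\Lambda_w(u,v):=(u(ws),v(ws)),
\end{align*}
for upper triangular $h\in\mathrm{GL}_2(R)$ and $w\in\Q^\times$. As $\Lambda_wh\Lambda_w^{-1}=h(ws)$, they generate a solvable group $G$. We need the following recurrence statement. It is a variant of the ergodic theorem of Bergelson and Moreira \cite{BM17}, and is proved by their method.

\begin{lemma}\label{recurrence}
Let $j>\alpha\geq1$ be integers and $c\in\Q^\times$. Let $\{T_b\}_{b\in\Q}$ and $\{\Lambda_w\}_{w\in\Q^\times}$ be measure preserving actions of $(\Q,+)$ and $(\Q^\times,\cdot)$ on a probability space with $\Lambda_wT_b=T_{w^\alpha b}\Lambda_w$. Then every event $E$ is, up to a null set, contained in $\bigcup_{w\in\Q^\times}T_{cw^j}\Lambda_wE$.
\end{lemma}
\begin{proof}
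See Appendix~\ref{sec:remaining}.
\end{proof}

We call a pair $(u,v)\in R^{1\times2}\times R^{2\times1}$ \emph{regular} if $u_1$ and $v_2$ are units of $R$.

\begin{lemma}\label{precision}
Let $K,q\in\N$, and let $G$ act on a probability space by measure preserving maps. Let $E(u,v)$, $(u,v)\in R^{1\times2}\times R^{2\times1}$, be events such that
\begin{enumerate}[label=(\alph*)]
\item $gE(u,v)=E(g(u,v))$ for all $g\in G$,
\item $E(u,v)=\emptyset$ if $uv\in1+s^qR$,
\item for no outcome, the pattern $\chi(u,v):=1_{E(u,v)}$ has a triangle of size $K$.
\end{enumerate}
Then $E(u,v)$ is a null set for each regular pair with $uv\in1+s^{K+1}R$.
\end{lemma}
\begin{proof}
Assume otherwise. By $(b)$, there is a largest $j$ for which some regular pair with $uv\in1+s^jR$ has an event of positive probability, and $K<j<q$. For such a pair,
\begin{align*}
 z:=uv\in1+\kappa s^j+s^{j+1}R,\quad\kappa\in\Q^\times.
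\end{align*}
Let $u^0:=(1,1)$ and $v^0:=(0,1)^T$. The matrix
\begin{align*}
 h=\begin{pmatrix}u_1&-u_1v_1/v_2\\0&z/v_2\end{pmatrix}
\end{align*}
maps $(u,v)$ to $(u^0,zv^0)$. So $E:=E(u^0,zv^0)$ has positive probability as well.

We fix $\alpha\in\{1,\ldots,K\}$, set $\beta:=j-\alpha\geq1$, and consider the elements
\begin{align*}
 S:=\begin{pmatrix}e^{-s^\beta}&0\\0&1\end{pmatrix},\qquad
 T_b:=\begin{pmatrix}1&1-e^{bs^\alpha}\\0&e^{bs^\alpha}\end{pmatrix},\quad b\in\Q,
\end{align*}
of $G$. They fulfill $T_bT_{b'}=T_{b+b'}$, $\Lambda_wT_b=T_{w^\alpha b}\Lambda_w$ and $u^0T_b=u^0$. Poincar\'e's recurrence theorem, followed by Lemma~\ref{recurrence} with $c=-\kappa/i$ for each $i$, shows that up to null sets
\begin{align}\label{cover}
 E\subset\bigcup_{i\in\N}S^iE\subset\bigcup_{i\in\N}\bigcup_{w\in\Q^\times}S^i\,T_{-\kappa w^j/i}\,\Lambda_wE.
\end{align}
With $b=-\kappa w^j/i$, the event on the right with indices $i$ and $w$ is $E(u,v)$ for
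\begin{align*}
 u=\big(e^{is^\beta},\,1\big),\qquad v=z(ws)\begin{pmatrix}e^{-is^\beta}(1-e^{bs^\alpha})\\e^{bs^\alpha}\end{pmatrix}.
\end{align*}
We call these the rows and columns of level $\alpha$. In
\begin{align*}
 u^0v=z(ws)\big(1+(e^{bs^\alpha}-1)(1-e^{-is^\beta})\big)\in1+(\kappa w^j+bi)s^j+s^{j+1}R,
\end{align*}
the coefficient of $s^j$ vanishes by the choice of $b$. Rows and columns of level $\alpha$ thus fulfill
\begin{align}\label{levels}
 u_1-1\in s^{j-\alpha}R,\qquad v_1\in s^\alpha R,\qquad u^0v\in1+s^{j+1}R.
\end{align}

Let now $u$ be any row of level $\alpha'$ and $v$ any column of level $\alpha>\alpha'$. The pair $(u,v)$ is regular, and by \eqref{levels},
\begin{align*}
 uv=u^0v+(u_1-1)v_1\in1+s^{j+1}R.
\end{align*}
As $j$ is maximal and there are only countably many such pairs, $\chi$ almost surely vanishes on all of them. By \eqref{cover}, for almost every outcome in $E$, there is further a pair $(u^\alpha,v^\alpha)$ of each level $\alpha=1,\ldots,K$ with $\chi(u^\alpha,v^\alpha)=1$. These pairs form a triangle of size $K$, which contradicts $(c)$.
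\end{proof}

\subsection{An unbounded gap}\label{sec:gap}
For $K,q\in\N$, we set $a:=K(K+1)$ as well as
\begin{align*}
 \mathcal U:=s^{-a}R^{1\times2},\qquad\mathcal V:=R^{2\times1}.
\end{align*}
It is essential that the pole order $a$ does not depend on $q$. We call a pattern on a subset of $\mathcal U\times\mathcal V$ \emph{consistent} if
\begin{align*}
 \chi(u,v)=0\quad\text{whenever }uv\in1+s^qR,\qquad\chi(u,v)=1\quad\text{whenever }uv=0.
\end{align*}
The passage to an invariant measure in the following proof is in the spirit of Furstenberg's correspondence principle \cite{Fu77}.

\begin{proposition}\label{finite}
There are finite sets $\mathcal U_0\subset\mathcal U$ and $\mathcal V_0\subset\mathcal V$ such that every consistent pattern on $\mathcal U_0\times\mathcal V_0$ has a triangle of size $K$.
\end{proposition}
\begin{proof}
Let $\Omega\subset\{0,1\}^{\mathcal U\times\mathcal V}$ be the set of consistent patterns without a triangle of size $K$. It is defined by conditions that each involve finitely many entries. So $\Omega$ is compact, and if the assertion is false, it is not empty.

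The group $G$ permutes $\mathcal U$ and $\mathcal V$, and it changes products $uv$ only by substitutions $s\mapsto ws$, which preserve $\{0\}$ and $1+s^qR$. It therefore acts on $\Omega$ by homeomorphisms. Solvable groups are amenable, so there is a $G$-invariant Radon probability measure on $\Omega$ (see \cite{Gr69}). The events $E(u,v):=\{\chi\in\Omega\mid\chi(u,v)=1\}$ fulfill $gE(u,v)=E(g(u,v))$.

For $k=1,\ldots,K$, let
\begin{align*}
 u^k:=\big(s^{-k(K+1)},\,1\big),\qquad v^k:=\big(-s^{k(K+1)},\,1\big)^T,\qquad\Theta_k:=\diag(s^{k(K+1)},1).
\end{align*}
Since $u^kv^k=0$, we have $\chi(u^k,v^k)=1$ for all $\chi\in\Omega$.

Conjugation with $\Theta_k$ maps $G$ into itself. Indeed, it multiplies the upper right entry of $h$ with $s^{k(K+1)}$, and $\Theta_k\Lambda_w\Theta_k^{-1}=\diag(w^{-k(K+1)},1)\Lambda_w$. If we let $g\in G$ act on $\Omega$ as $\Theta_kg\Theta_k^{-1}$, then the events
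\begin{align*}
 E_k(u,v):=E(u\Theta_k^{-1},\Theta_kv),\quad(u,v)\in R^{1\times2}\times R^{2\times1},
\end{align*}
fulfill the assumptions of Lemma~\ref{precision}. For $k<l$, we have
\begin{align*}
 E(u^k,v^l)=E_k\big((1,1),\,(-s^{(l-k)(K+1)},1)^T\big).
\end{align*}
The pair on the right is regular and its product lies in $1+s^{K+1}R$, so this event is a null set. Almost every $\chi\in\Omega$ hence has a triangle of size $K$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{completion}, part $(ii)$]
Let $K:=r_0+1$ and $q>2a/\varepsilon$. We index the rows and columns by the sets $\mathcal U_0$ and $\mathcal V_0$ from Proposition~\ref{finite} and prescribe
\begin{align*}
 X_{u,v}=1\quad\text{if }uv\in1+s^qR,\qquad X_{u,v}=0\quad\text{if }uv=0.
\end{align*}
For each completion $X$, the nonzero entries of the matrix $(1-X_{u,v})_{u,v}$ form a consistent pattern. That matrix thus has rank at least $K$, and $\rank(X)\geq K-1=r_0$.

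It remains to bound $\rho$. Let $\tilde u$ and $\tilde v$ be the Laurent polynomials obtained from $u$ and $v$ by omitting all terms of order $q+a$ and higher, so that $\tilde u\tilde v-uv\in s^qR$. For real $s\searrow0$, the matrix $(\tilde u(s)\tilde v(s))_{u,v}$ has rank at most $2$ and norm $\cO(s^{-a})$, and it matches the prescribed entries up to $\cO(s^q)$. Correcting these entries gives completions $X(s)$ with
\begin{align*}
 \sigma_1(X(s))\in\cO(s^{-a}),\qquad\sigma_3(X(s))\in\cO(s^q).
\end{align*}
For $\gamma=s^{2q}$, the bound \eqref{maxbound} yields $\phi(\gamma)\in\cO(s^{-4(q+a)})$. Hence $\rho\leq2+2a/q<2+\varepsilon$.
\end{proof}

\section{Conclusions and outlook}
Asymptotic log-det minimization determines a rational invariant of the ARM problem, for which we have given a minimum and a maximum formula. It equals the minimal rank $r$ exactly if the minors of size $r$ cannot tend to zero simultaneously. This covers all non-degenerate problems as well as triangular and banded completions. Otherwise, the minimizers diverge and indicate a rank that is too small. For general operators, the error can be arbitrarily large as soon as $\rho>1$, and for sampling operators, the corresponding threshold is $2$.

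Our results concern global minimizers, and we make no claim on whether the iterates of IRLS-$0$ follow them. Neither do we characterize when $\mathcal X^\ast$ is nonempty in the case $\rho=r$. Lastly, the proof of Theorem~\ref{completion} gives no bound on the size of the partial matrices. By Theorem~\ref{toeplitz}, the quotient $r/\rho$ can grow linearly in $n$ for general operators, whereas its largest possible growth for sampling operators remains open.

\appendix
\section{(Remaining proofs)}\label{sec:remaining}

\begin{proof}[Proof of Lemma~\ref{mcmillan}]
Multiplication with $M$ induces an $\R$-linear map
\begin{align*}
 \R[[s]]^m\to\R((s))^n/\R[[s]]^n.
\end{align*}
The coefficient of $s^{-i}$ in $M(s)s^{j-1}$ is $M_{i+j-1}$, so this map has the rank of $H(M)$. That rank does not change if $M$ is multiplied on either side with a matrix that is invertible over $\R[[s]]$. By the Cauchy--Binet formula, neither does $\delta(M)$. We may thus assume that $M$ is in Smith form, that is, diagonal with nonzero entries $s^{e_1},\ldots,s^{e_k}$. Then both numbers equal $\sum_i\max(0,-e_i)$.
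\end{proof}

\begin{proof}[Proof of Lemma~\ref{recurrence}]
We let $T_b$ and $\Lambda_w$ act as orthogonal operators on the real space $L^2$. The subspace $\mathcal H_0$ of all functions fixed by every $T_b$ is invariant under both actions, and so is $\mathcal H_0^\perp$.

The affine group of $\Q$ is solvable. There is hence a mean $\mean$ on the bounded functions on $\Q$ that is invariant under all translations and dilations \cite{Gr69}. Finite sets have mean zero, so we may ignore $w=0$. For a bounded family $\{\xi_w\}$ in $L^2$, let $\mean_w\xi_w$ be the vector that represents the functional $\zeta\mapsto\mean_w\langle\xi_w,\zeta\rangle$.

We use van der Corput's argument in the following form. If $\tau_1,\tau_2,\ldots$ are invertible affine maps of $\Q$, then
\begin{align}\label{vdc}
 \mean_w\langle\xi_{\tau_k(w)},\xi_{\tau_l(w)}\rangle=0\ \text{ for all }k\neq l\quad\Rightarrow\quad\mean_w\xi_w=0.
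\end{align}
Indeed, invariance and the Cauchy--Schwarz inequality give, for each $N\in\N$,
\begin{align*}
 \|\mean_w\xi_w\|^2\leq\mean_w\Big\|\frac1N\sum_{k=1}^N\xi_{\tau_k(w)}\Big\|^2\leq\frac1N\sup_w\|\xi_w\|^2.
\end{align*}

Firstly, for all $\psi\in\mathcal H_0^\perp$ and all nonconstant $P\in\Q[w]$, we have
\begin{align}\label{weyl}
 \mean_wT_{P(w)}\psi=0.
\end{align}
If $P$ has degree one, then this vector lies in both $\mathcal H_0$ and $\mathcal H_0^\perp$. For higher degrees, \eqref{weyl} follows inductively from \eqref{vdc} with $\tau_k(w)=w+k$, as the degree of $P(w+k)-P(w+l)$ is lower by exactly one.

Secondly, let $\xi_w:=T_{cw^j}\Lambda_w\psi$ for $\psi\in\mathcal H_0^\perp$. For $k\in\N$, we have $\xi_{kw}=\Lambda_wT_{ck^jw^{j-\alpha}}\Lambda_k\psi$, and thereby
\begin{align*}
 \langle\xi_{kw},\xi_{lw}\rangle=\langle T_{c(k^j-l^j)w^{j-\alpha}}\Lambda_k\psi,\Lambda_l\psi\rangle.
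\end{align*}
For $k\neq l$, the mean of this term vanishes by \eqref{weyl}. So \eqref{vdc} with $\tau_k(w)=kw$ yields
\begin{align}\label{twisted}
 \mean_wT_{cw^j}\Lambda_w\psi=0.
\end{align}

Let finally $E':=E\setminus\bigcup_wT_{cw^j}\Lambda_wE$, and write $1_{E'}=\psi_0+\psi$ with $\psi_0\in\mathcal H_0$ and $\psi\in\mathcal H_0^\perp$. The event $E'$ is disjoint from each $T_{cw^j}\Lambda_wE'$. With \eqref{twisted}, it follows that
\begin{align*}
 0=\mean_w\langle T_{cw^j}\Lambda_w1_{E'},1_{E'}\rangle=\langle\mean_w\Lambda_w\psi_0,\psi_0\rangle.
\end{align*}
The vector $\mean_w\Lambda_w\psi_0$ is fixed by all $\Lambda_w$, and it has the same scalar product as $\psi_0$ with every vector fixed by them. It is thus the orthogonal projection of $\psi_0$ to the space of these vectors, which contains the constants. The right hand side is therefore at least $\langle\psi_0,1\rangle^2=\mathbb P(E')^2$, and $E'$ is a null set.
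\end{proof}

\end{document}
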